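# Predicting and Optimizing Link Recommendations in Large Professional Networks with Cheap Links

Claude

*Autonomous unpublished manuscript*

## Abstract

When a networking platform recommends links, its users respond by changing the links they form on their own. We ask what an *arbitrary* graph of recommendations does in the model of Dwork, Hays, Hu, Immorlica and Perdomo. Each of $n$ users may have a different opportunity distribution, subject to uniform boundedness and nondegeneracy conditions. With link cost $\gamma$, utilities in every equilibrium are given by one strictly convex program, up to root-mean-square error $O(\gamma+(\gamma n)^{-1/2})$. The program is an obstacle problem on the recommendation graph, and the error bound is uniform over all such graphs.

We then optimize over all ways of giving each user $k$ recommendations. Take two large, even-sized privilege groups in fixed proportion. Up to the same error, every policy is weakly dominated, for both groups at once, by one that treats all members of a group alike. Welfare maximization therefore reduces to a concave problem in one variable. With three groups this fails: a platform can gain a constant amount of welfare per person by treating identical users differently.

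## 1 Introduction

Job opportunities travel through personal contacts, and online platforms help decide who those contacts are. Dwork et al. (2025) model this influence as a subsidy. Users pass spare opportunities to random neighbors and pay a cost $\gamma$ for each link, except for links that the platform recommends. They show that, when inequality between two groups is large, recommending links across the groups improves both welfare and equity in every equilibrium.

The policies they compare are *uniform*: all members of a group get the same number of cross-group recommendations. A platform has many other options. It could concentrate its help on a few users, shield some privileged users so that they remain valuable contacts, or relay benefits through intermediaries. Each choice changes which links users form for themselves, and these changes feed back on one another.

In this work we ask: *what does an arbitrary recommendation graph do in equilibrium, and can the platform gain by treating identical users differently?*

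**Our contributions.** We assume that opportunity counts are bounded, and that each user's chance of needing an opportunity and expected surplus are bounded away from zero. Our estimates are informative when $1/n\ll\gamma\ll1$.

Our first result predicts individual utilities in all equilibria, for any such population and any recommendation graph (Theorem 3.2). Each user has a potential, which measures their value as a contact. Opportunities flow along recommended links as current flows through resistors, while the links users choose for themselves carry almost no net flow. The potentials solve an obstacle problem for the Laplacian of the recommendation graph. Both error terms in the theorem have optimal order. As a consequence, the predicted effect of a recommendation decays geometrically along recommended links, and $o(n/\gamma)$ recommendations have a vanishing average effect however they are targeted (Proposition 4.1).

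Our second result concerns two large, even-sized groups in fixed proportion, with $k$ recommendations per person. Up to the prediction error, uniform policies contain the whole Pareto frontier of the groups' average utilities (Theorem 4.2). No lower bound on the privilege gap is needed. In the predicted utilities, the welfare optimum never reverses the ranking of the groups. It either transfers as much as possible or leaves a gap of at most $\gamma k$ (Theorem 5.1).

With three groups, by contrast, uniform policies can be suboptimal by a constant (Proposition 5.2).

We also prove that exact equilibria exist under every uniform policy when the groups are large and of even size (Proposition 3.3). For such groups this answers the existence question of Dwork et al. (2025).

**Related work.** The model descends from Calvó-Armengol (2004) and Calvó-Armengol and Jackson (2004). The closest work is Dwork et al. (2024), which has no recommendations, and Dwork et al. (2025). Both prove that almost everyone chooses contacts about as valuable as themselves, by observing that similar dissatisfied users must form a clique. We borrow that observation in Lemma B.3.

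The second paper also bounds group utilities under uniform policies when unprivileged users form no links of their own, and it proves existence in that regime. Its bounds contain the privileged group's case of the baseline formula in Proposition 4.1(a). Neither paper determines utilities under a general recommendation graph or optimizes over such graphs.

Carrell et al. (2013) found that endogenous ties can defeat a designed peer group, and Sadler and Golub (2021) give a theory of this effect. Dasaratha and Shah (2026) compare link and action subsidies in a game with effort complementarities. Musco et al. (2018) optimize a graph in a linear Laplacian model of opinions, with no strategic link formation. Our stability lemma is a discrete form of the sign argument of Kato (1972) and Brezis and Strauss (1973).

**Organization of the paper.** Section 2 gives the model and Section 3 characterizes equilibria. Sections 4 and 5 treat inequality and welfare, and Section 6 lists open questions. Proofs are in the appendices.

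## 2 Model

Individual $i\in[n]$ receives $\ell\in\{0,\dots,C\}$ exogenous opportunities with probability $p_{i\ell}$, independently of the others. They keep one and pass the rest to distinct, uniformly random neighbors, discarding any left over. With degree $d\ge1$, they pass an opportunity to a given neighbor with probability
$$v_i(d)=\frac1d\sum_{\ell\ge1}\min\{\ell-1,d\}\,p_{i\ell}.$$
We set $v_i(0)=v_i(1)$ and write $\mu_i=\sum_{\ell\ge1}(\ell-1)p_{i\ell}$ for the expected surplus. Throughout, we assume
$$p_{i0}\ge\delta\quad\text{and}\quad\mu_i\ge\delta\qquad\text{for all }i,$$
for a fixed $\delta>0$. The letter $K$ denotes a constant depending only on $C$ and $\delta$, whose value may change between occurrences.

The platform chooses a simple graph $Q$ of recommendations. Let $Q_i$ be the set of neighbors of $i$ in $Q$, and let $k_i=|Q_i|$. Recommended links cost nothing. Every other link is *organic* and costs each endpoint $\gamma>0$. We write $\kappa_i=\gamma k_i$.

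In a network $E$, let $N_i$ be the neighborhood of $i$, let $d_i=|N_i|$, and let $O_i=N_i\setminus Q_i$. The probability that $i$ ends up without an opportunity, and the utility of $i$, are
$$f_i=p_{i0}\prod_{j\in N_i}\bigl(1-v_j(d_j)\bigr),\qquad u_i(E)=1-f_i-\gamma|O_i|.$$
For a nonempty set $A$, let $\bar u_A(E)$ be the average utility of its members.

We use the equilibrium concept of Dwork et al. (2024, 2025). A network is a *defection-free pairwise Nash equilibrium* if:

- **(a)** there are no nonadjacent $i,j$ such that each would strictly gain by adding $ij$ while dropping some, possibly none, of their own links;
- **(b)** nobody strictly gains by dropping one link.

In (a), each of the two evaluates the network with $ij$ added and only their own chosen links removed. We write $\mathcal E(Q)$ for the set of equilibria.

## 3 Equilibrium properties

We first derive the prediction heuristically. Let $x_i=v_i(d_i)/\gamma$ be the *potential* of $i$, and define
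$$(Lx)_i=\gamma\sum_{j\in Q_i}(x_i-x_j),\qquad q_i=p_{i0}e^{-\mu_i},\qquad F_i(x)=q_i\,e^{(Lx)_i}.$$
Individual $i$ gives away $\mu_i$ opportunities on average. If organic links join equal potentials, then $i$ receives $\mu_i-(Lx)_i$ on average, so $f_i\approx F_i(x)$.

Another link to an equal is worth its cost when $f_ix_i>1$. Each new link lowers $x_i$, so $i$ adds links until $f_ix_i=1$. However, recommendations alone already dilute $x_i$ to $\mu_i/\kappa_i$, and they may leave no reason to add any. This suggests the obstacle problem
$$x_i=\min\Bigl\{\frac1{F_i(x)},\ \frac{\mu_i}{\kappa_i}\Bigr\}\qquad\text{for all }i,\tag{1}$$
where $\mu_i/0=\infty$.

**Fact 3.1.** *System (1) has a unique positive solution $x^*$. It minimizes the strictly convex function*
$$J(x)=\frac\gamma2\sum_{ij\in Q}(x_i-x_j)^2+\sum_i x_i\bigl(\log(q_ix_i)-1\bigr)$$
*subject to $x_i\ge0$ and $\kappa_ix_i\le\mu_i$ for all $i$.*

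Define the *predicted utility*
$$u_i^*(Q)=1-F_i(x^*)-\bigl(\mu_iF_i(x^*)-\kappa_i\bigr)_+ .$$
The last term is the predicted spending on organic links.

**Theorem 3.2.** *For every population as in Section 2, every $\gamma>0$, every graph $Q$ and every $E\in\mathcal E(Q)$,*
$$\sum_{i\in[n]}\Bigl(|u_i(E)-u_i^*(Q)|-K\gamma\Bigr)_+^2\le\frac K\gamma .$$
*Neither $K\gamma$ nor $K/\gamma$ can be replaced by a function of smaller order as $\gamma\to0$.*

Thus, for $\varepsilon\ge2K\gamma$, the prediction is accurate to within $\varepsilon$ for all but $4K/(\gamma\varepsilon^2)$ individuals, whatever $n$ and $Q$ are. By Cauchy–Schwarz, every nonempty set $A$ satisfies
$$\Bigl|\bar u_A(E)-\frac1{|A|}\sum_{i\in A}u_i^*(Q)\Bigr|\le K\bigl(\gamma+(\gamma|A|)^{-1/2}\bigr).\tag{2}$$

We next address existence. Call $Q$ *block-regular* if the population is partitioned into blocks so that members of a block have the same distribution and the same number of recommendations into each block.

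**Proposition 3.3.** *Suppose $k_i\le k$ for all $i$, and let $n_0=2(k+C/\gamma+2)$.*

*(a) If $Q$ is block-regular and every block has even size at least $n_0$, there is an equilibrium in which utility is constant on each block.*

*(b) Fix $\gamma$, $k$ and a finite set of allowed distributions. There is an $n_1$ such that every instance has an equilibrium after at most $n_1$ suitable individuals are added, who are recommended only to one another.*

We do not claim that every instance has an equilibrium.

## 4 Inequality analysis

### 4.1 The effect of a recommendation is local.

**Proposition 4.1.** *(a) For every $Q$ and $i$,*
$$\bigl|u_i^*(Q)-\bigl(1-(1+\mu_i)q_i\bigr)\bigr|\le K\gamma k_i .$$
*(b) Suppose two instances with the same $\gamma$ agree on $p_j$ and $Q_j$ for every $j$ within distance $r$ of $i$ in the recommendation graph. Then their predicted utilities for $i$ differ by at most $K\,(C/(C+1))^r$.*

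By (a), a user who gets no recommendations has the same predicted utility whatever is recommended to everyone else. Helping some unprivileged users does not trickle down to the rest, because those who are helped move on to better organic partners.

Part (a) also applies to any set of $\Omega(n)$ users when $\gamma\to0$ and $\gamma n\to\infty$. By (2), changing their average equilibrium utility by a constant takes $\Omega(n/\gamma)$ recommendations.

### 4.2 With two groups, targeting within a group gains almost nothing.

In the *two-group setting*, a green group $G$ and a blue group $B$ have distributions $g$ and $b$, and $g$ stochastically dominates $b$. The graph $Q$ must be $k$-regular with $k\ge1$, and both groups have even size at least $n_0$. A policy is *uniform* if it is block-regular with the groups as its blocks. We write
$$\eta=K'\bigl(\gamma+(\gamma n)^{-1/2}\bigr),$$
where $K'$ is a sufficiently large constant depending only on $C$, $\delta$ and the ratio $|B|/|G|$.

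**Theorem 4.2.** *In the two-group setting, for every $k$-regular $Q$ there is a uniform $k$-regular $Q'$ such that, for all $E\in\mathcal E(Q)$ and $E'\in\mathcal E(Q')$,*
$$\bar u_G(E')\ge\bar u_G(E)-\eta\qquad\text{and}\qquad\bar u_B(E')\ge\bar u_B(E)-\eta .$$

By Proposition 3.3(a), $Q'$ has an equilibrium with equal utilities inside each group. Its minimum utility is at least that of $E$, less $\eta$. So the theorem also covers the Rawlsian objective.

Jensen's inequality shows that a given transfer between the groups is best spread evenly. The difficulty is that potentials are endogenous, so an irregular graph might transfer *more* than any uniform one. We show that such a graph can raise neither group's average predicted utility above its level under the largest uniform transfer.

## 5 Social welfare analysis

Uniform policies can be described by one number. Put $\kappa=\gamma k$, and for a group $A$ define
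$$X_A(\tau)=\min\Bigl\{\frac{e^\tau}{q_A},\frac{\mu_A}{\kappa}\Bigr\},\qquad \Lambda_A(\tau)=\max\bigl\{q_Ae^{-\tau},\ (1+\mu_A)q_Ae^{-\tau}-\kappa\bigr\}.$$
For any $k$-regular $Q$, let $\tau_i=-(Lx^*)_i$ be the net inflow to $i$. Then (1) gives
$$x_i^*=X_A(\tau_i),\qquad u_i^*=1-\Lambda_A(\tau_i)\quad(i\in A),\qquad\sum_i\tau_i=0.\tag{3}$$
An evenly spread transfer $T$ from $G$ to $B$ yields the utilities and potential gap
$$u_G(T)=1-\Lambda_G\Bigl(-\frac T{|G|}\Bigr),\quad u_B(T)=1-\Lambda_B\Bigl(\frac T{|B|}\Bigr),\quad \Delta(T)=X_G\Bigl(-\frac T{|G|}\Bigr)-X_B\Bigl(\frac T{|B|}\Bigr).$$

The function $\Delta$ is continuous and nonincreasing, and dominance gives $\Delta(0)\ge0$. So for $S\ge0$ the equation $T=S\Delta(T)$ has a unique root $T(S)\ge0$, which is continuous and nondecreasing in $S$.

A uniform policy with $S/\gamma$ cross-group links transfers exactly $T(S)$, since the corresponding two-valued vector solves (1). Every $k$-regular graph has $S\le S_{\max}:=\kappa\min\{|G|,|B|\}$. Let $T_{\max}=T(S_{\max})$, and let $T^*$ maximize the strictly concave function
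$$W(T)=|G|\,u_G(T)+|B|\,u_B(T)$$
over $[0,T_{\max}]$.

**Theorem 5.1.** *In the two-group setting:*

*(a) Every equilibrium of every $k$-regular policy has average utility at most $W(T^*)/n+\eta$. Some uniform policy achieves at least $W(T^*)/n-\eta$ in all of its equilibria.*

*(b) We have $u_G(T^*)\ge u_B(T^*)$. Moreover, either $T^*=T_{\max}$ or $u_G(T^*)-u_B(T^*)\le\gamma k$.*

Part (b) measures how closely efficiency and equity agree. The platform integrates until it runs out of recommendations or until the remaining gap is at most the face value of one person's subsidy.

That remaining gap can matter. Take $g=(\frac12,0,\frac12)$, $b=(\frac12,\frac14,\frac14)$ and $\gamma k=\frac1{10}$. Then $\mu_Bq_B<\kappa<\mu_Gq_G$, so $W'(0)=q_B-\frac32q_G<-0.06$ and $T^*=0$. Fully segregated recommendations maximize predicted welfare, although $u_G(0)-u_B(0)>0.03$ and cross-group links would help $B$.

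Finally, uniform policies need not be optimal with three groups.

**Proposition 5.2.** *Take groups $G,B,R$ of sizes $20N,N,N$, with the stochastically ordered distributions*
$$(0.5,\ 0,\ 0.5),\qquad(0.5,\ 0.49,\ 0.01),\qquad(0.99,\ 0,\ 0.01)$$
*on $\{0,1,2\}$, and let $\gamma=1/(10k)$. There are $\varepsilon>0$ and a positive integer $m_0$ such that the following holds whenever $k$ and $N$ are multiples of $m_0$ and both $k$ and $N/k$ are large enough.*

*Some $k$-regular $Q$ has equilibria, and each of them has average utility at least $\varepsilon$ higher than every equilibrium of every uniform $k$-regular policy.*

The better policy reserves part of $G$ for the poorest group $R$ and protects that part from other demands. The resulting inequality within $G$ has a second-order cost, while the gain to $R$ is of first order.

## 6 Discussion and future work

When links are cheap and the population is large, a single convex program predicts the outcome of any recommendation policy. Three questions remain open.

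**Many groups.** Theorem 3.2 evaluates any policy, but we do not know the structure of optimal policies beyond two groups.

**A total budget.** Our optimality results give everyone the same number of recommendations. A platform limited only in their total could also move the obstacles $\mu_i/\kappa_i$.

**Small platforms.** When $n$ is of order $1/\gamma$, users run out of equally valuable partners and the prediction can fail. This regime needs a different limit.

## A Preliminaries

The function $v_i(d)$ is nonincreasing and at most $1-\delta$. The product $d\,v_i(d)$ is nondecreasing, is at most $\mu_i\le C$, and equals $\mu_i$ for $d\ge C$. In particular, $v_i(d+1)\ge v_i(d)/2$.

Set $M=4e^{2C/\delta}/\delta$ and $y_i(x)=\gamma\sum_{j\in Q_i}x_j$, so that
$$F_i(x)=p_{i0}\,e^{-(\mu_i-\kappa_ix_i)}\,e^{-y_i(x)}.\tag{4}$$
Call $x$ *admissible* if
$$\min\{1,\mu_i/\kappa_i\}\le x_i\le\min\{M,\mu_i/\kappa_i\}\qquad\text{for all }i.$$
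Call $i$ *free* if $\kappa_i<\mu_i$. A free $i$ has $\kappa_i\le C$, and $1\le x_i\le M$ in every admissible vector. Any other $i$ has $x_i=\mu_i/\kappa_i$ in every admissible vector.

For admissible $x$, we have $F_i(x)\le1$ by (4). Define
$$U_i(x)=1-F_i(x)-(\mu_i/x_i-\kappa_i)\in[-C,1].$$
By (1), $u_i^*=U_i(x^*)$.

We will also use the inequality
$$|e^{-a}-e^{-a'}|\le\frac{3|a-a'|}{1+a'}\qquad(a,a'\ge0).\tag{5}$$
If $a\ge a'/2$, it follows from the mean value theorem and $(1+a')e^{-a'/2}\le2$. Otherwise $a'\le2|a-a'|$, and it follows because the left side is at most $\min\{1,|a-a'|\}$.

*Proof of Fact 3.1, and of the admissibility of $x^*$.* The function $J$ is strictly convex and coercive, so it has a unique constrained minimizer. Its partial derivative $\partial_iJ=\log(x_iF_i(x))$ tends to $-\infty$ as $x_i\to0$, so the minimizer is positive. The necessary and sufficient optimality conditions are $x_iF_i(x)\le1$, with equality if $\kappa_ix_i<\mu_i$. Together with feasibility, this is (1).

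By (4), $F_i(x^*)\le1$, which gives the lower bound on $x_i^*$. At a largest coordinate, $(Lx^*)_i\ge0$, so $x_i^*\le1/q_i\le M$. ∎

## B Deferred proofs

### B.1 Preliminary lemmata

The first two lemmas show that approximate solutions of (1) have approximately the predicted utilities, even if $Q$ has unbounded degrees.

**Lemma B.1.** *Let $x,x'$ be admissible and let $z_i=|x_i-x_i'|$. Put $D_{ij}=\gamma/(1+y_i(x'))$ for free $j\in Q_i$, and $D_{ij}=0$ otherwise. Then*
$$|U_i(x)-U_i(x')|\le2Cz_i+3(Dz)_i.$$
*The row sums of $D$ are at most $1$ and its column sums are at most $C$.*

*Proof.* The vector $z$ is supported on free individuals. Hence $|\mu_i/x_i-\mu_i/x_i'|\le Cz_i$. By (4) and (5), $|F_i(x)-F_i(x')|\le Cz_i+3(Dz)_i$. The bounds on $D$ hold because $x_j'\ge1$ and $\kappa_j\le C$ for free $j$. ∎

**Lemma B.2.** *Let $x$ be admissible, let $h\in\mathbb R_{\ge0}^n$, and put $\varepsilon_i=\gamma+h_i$. Suppose that, for all $i$,*
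$$x_iF_i(x)\le1+K\varepsilon_i,\qquad\min\{\mu_i-\kappa_ix_i,\ 1-x_iF_i(x)\}\le K\varepsilon_i.\tag{6}$$
*Then $\sum_i(|U_i(x)-u_i^*|-K\gamma)_+^2\le K\|h\|_2^2$.*

*Proof.* Let $z_i=|x_i-x_i^*|$. We claim that
$$z_i/M+(Lz)_i\le K\varepsilon_i\qquad\text{for all }i.\tag{7}$$
This is clear if $z_i=0$. Otherwise $i$ is free, and the left side is at most $(1+C)z_i\le K$. We may therefore assume that $\varepsilon_i$ is below a small constant. With $\sigma=\operatorname{sign}(x_i-x_i^*)$,
$$\frac{z_i}M+(Lz)_i\le\sigma\Bigl(\log\frac{x_i}{x_i^*}+\bigl(L(x-x^*)\bigr)_i\Bigr)=\sigma\log\frac{x_iF_i(x)}{x_i^*F_i(x^*)}.$$
There are three cases.

- If $\sigma=1$, then $x_i^*<\mu_i/\kappa_i$, so $x_i^*F_i(x^*)=1$. The first part of (6) gives (7).
- If $\sigma=-1$ and $1-x_iF_i(x)\le K\varepsilon_i$, then $x_i^*F_i(x^*)\le1$ gives (7).
- If $\sigma=-1$ and $\mu_i-\kappa_ix_i\le K\varepsilon_i$, then $\kappa_i\ge\delta/(2M)$ and $\kappa_iz_i\le K\varepsilon_i$. So $z_i\le K\varepsilon_i$, which gives (7).

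Since $L$ is a weighted Laplacian, $P=(I+ML)^{-1}$ has nonnegative entries, fixes constant vectors, and has $\ell^2$ operator norm at most $1$. Applying $P$ to (7) gives $z_i\le K(\gamma+(Ph)_i)$. Lemma B.1 now yields
$$|U_i(x)-u_i^*|\le K\bigl(\gamma+(Ph)_i+(DPh)_i\bigr).$$
The row and column bounds give $\|D\|_2\le\sqrt C$, and the lemma follows. ∎

Now fix an equilibrium $E$. Write $v_i=v_i(d_i)$ and $w_i=v_i(d_i+1)$. Adding a missing recommended link would strictly help both endpoints, so $Q\subseteq E$. Condition (b) gives
$$f_iv_j\ge\gamma(1-v_j)\qquad\text{for }j\in O_i.\tag{8}$$
Since $f_i\le1-v_j$, anyone with an organic link has $v_j\ge\gamma$. Hence $\omega_j:=\gamma|O_j|\le C$ for all $j$. Define the reservation value
$$r_i=\min\bigl(\{\gamma/f_i\}\cup\{v_j:j\in O_i\}\bigr)\ge\gamma .$$

**Lemma B.3.** *For every $t>0$, at most $C/t$ individuals satisfy $r_i<t<w_i$.*

*Proof.* If $j\notin N_i$ and $w_j>r_i$, then $i$ strictly gains either by adding $j$ or by substituting $j$ for an organic neighbor. So the individuals in question form a clique. Each of them has $d_i+1\le C/w_i<C/t$. ∎

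Put $\theta_j=-\log(1-v_j)$ and $\lambda_i=\sum_{j\in N_i}\theta_j$. Then $f_i=p_{i0}e^{-\lambda_i}$ and $d_j\theta_j\le d_jv_j/\delta\le C/\delta$.

**Lemma B.4.** *The set $H=\{i:v_i>M\gamma\}$ has at most $K/\gamma$ members.*

*Proof.* We have $\sum_{i\in H}\lambda_i\le\sum_{i\in H}d_i\theta_i\le|H|C/\delta$. Indeed, a link inside $H$ contributes equally to the first two sums, and a link leaving $H$ contributes less to the first.

So at least half of $H$ has $\lambda_i\le2C/\delta$. Each such individual satisfies $r_i\le\gamma/f_i\le M\gamma/4$ and $w_i\ge v_i/2>M\gamma/2$. Apply Lemma B.3 with $t=M\gamma/2$. ∎

### B.2 Deferred proofs for Section 3

*Proof of Theorem 3.2.* Actual and predicted utilities lie in $[-C,1]$, so we may assume $M\gamma<\delta/C$. Put $x_i=\min\{v_i/\gamma,M\}$. We will verify the hypotheses of Lemma B.2.

If $i\notin H$, then $v_i<v_i(C)$, so $d_i>C$ and
$$(\kappa_i+\omega_i)x_i=\mu_i,\qquad0\le v_i-w_i\le v_i^2/\delta\le K\gamma^2.\tag{9}$$
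The vector $x$ is admissible. The upper bound holds because $\kappa_ix_i\le d_iv_i\le\mu_i$. For the lower bound, $x_i\ge1$ if $i\in H$ or $O_i\ne\varnothing$, and otherwise $x_i=\mu_i/\kappa_i$ by (9).

*Step 1: organic links join similar potentials.* Let $s_i=(w_i-r_i)_+/\gamma$ for $i\notin H$, and $s_i=M$ for $i\in H$. By Lemmas B.3 and B.4,
$$\sum_is_i\le M|H|+\frac1\gamma\int_\gamma^{M\gamma}\frac Ct\,dt\le\frac K\gamma .$$
By (9), every $i$ satisfies $x_i\le r_i/\gamma+s_i+K\gamma$. The definition of $r_i$ then gives
$$f_ix_i\le1+s_i+K\gamma,\qquad|x_i-x_j|\le s_i+s_j+K\gamma\quad(j\in O_i).\tag{10}$$
For $j\in O_i$ we also have $f_ix_j\ge1-s_j-K\gamma$. This follows from (8) if $j\notin H$, and is trivial if $j\in H$. Combining it with (10),
$$1-f_ix_i\le2(s_i+s_j)+K\gamma\qquad(j\in O_i).\tag{11}$$

Define $h_i\ge0$ by
$$h_i^2=s_i+\gamma\sum_{j\in O_i}(s_i+s_j)+\sum_{j\in N_i\cap H}\theta_j,$$
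and let $\varepsilon_i=\gamma+h_i$. Then
$$\|h\|_2^2\le(1+2C)\sum_is_i+|H|C/\delta\le K/\gamma.$$
Note that a quantity bounded by both $K$ and $K(\gamma+h_i^2)$ is at most $K\varepsilon_i$.

*Step 2: $f_i$ is close to $F_i(x)$.* Let $i\notin H$ and $\lambda_i'=\gamma\sum_{j\in N_i}x_j$. We have $\theta_j\ge\gamma x_j$ for all $j$, and $\theta_j\le(1+K\gamma)\gamma x_j$ for $j\notin H$. Together with (10), this gives
$$0\le\lambda_i-\lambda_i'\le K\gamma\lambda_i'+h_i^2,\qquad|\lambda_i'-y_i(x)-\omega_ix_i|\le K\gamma+h_i^2 .$$
By (4) and (9), $F_i(x)=p_{i0}e^{-y_i(x)-\omega_ix_i}$. Applying (5) with $a'=\lambda_i'$ to each of the two differences gives
$$|f_i-F_i(x)|\le K\varepsilon_i.\tag{12}$$

*Step 3: conclusion.* Let $i\notin H$. The first part of (6) follows from (10) and (12). Summing (11) over $j\in O_i$ gives
$$\omega_i(1-f_ix_i-K\gamma)\le2h_i^2 .$$
So either $\omega_i\le h_i$ or $1-f_ix_i\le K\gamma+2h_i$. Since $\mu_i-\kappa_ix_i\le M\omega_i$, this and (12) give the second part of (6). Also, by (9) and (12),
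$$|u_i(E)-U_i(x)|=|f_i-F_i(x)|\le K\varepsilon_i.$$
For $i\in H$ we have $\varepsilon_i\ge1$, so both (6) and $|u_i(E)-U_i(x)|\le K\varepsilon_i$ are trivial. Lemma B.2 now gives the stated inequality.

*Sharpness.* Take $Q=\varnothing$ and $p_{i0}=p_{i2}=\frac12$, so that $u_i^*=1-\frac34e^{-1/2}$. Let $\gamma_d=\frac1{4d}(1-\frac1{2d})^{d-1}$. In a $d$-regular network, everyone has utility $1-\frac12(1-\frac1{2d})^d-\gamma d$.

Such a network is an equilibrium for $\gamma\in[\frac d{d+1}\gamma_d,\gamma_d]$. Existing links are worth their cost, a new one is not, and a new partner would be worse than any existing one. The utilities at the two endpoints differ by at least $\gamma_d/2$. So at one endpoint all $n$ individuals have error at least $\gamma/4$, with $n$ arbitrarily large.

For $\gamma=\gamma_d/2$ and $n=d+1$, the complete graph is an equilibrium. As $d\to\infty$, all of its $\Theta(1/\gamma)$ members have error tending to $e^{-1/2}/8$. ∎

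*Proof of Proposition 3.3.* We use monotone iteration, as in Tarski (1955). For an integer vector $d\ge(k_i)_i$, let $\phi_i(d)=p_{i0}\prod_{j\in Q_i}(1-v_j(d_j))$. Let $\Phi_i(d)$ be the largest integer $m>k_i$ with
$$\phi_i(d)\,v_i(m)\,(1-v_i(m))^{m-k_i-1}\ge\gamma,$$
or $k_i$ if there is none. The map $\Phi$ is nondecreasing and bounded by $\max\{k,C/\gamma\}$. Iterating it from $(k_i)_i$ therefore reaches a fixed point $d$.

Suppose $E\supseteq Q$ has degrees $d$ and each organic link joins individuals with the same distribution and degree. We show that $E$ is an equilibrium. Dropping recommended links never helps. By the definition of $\Phi$, the concave function
$$m\mapsto1-\phi_i(d)(1-v_i)^m-\gamma m$$
is nondecreasing on $\{0,\dots,d_i-k_i\}$. This gives condition (b).

Maximality of $d_i$ gives $f_iw_i\le\phi_i(d)\,w_i(1-w_i)^{d_i-k_i}<\gamma$. Take nonadjacent $i,j$ with $w_j\le w_i$. Then $i$ does not gain by simply adding $j$. If $i$ also drops organic links, then $i$ ends with at most $d_i-k_i$ of them, each of value at most $v_i$, and again does not gain. This gives condition (a).

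It remains to build $E$. Suppose the population splits into sets of even size at least $n_0$ on which $(p_i,k_i,d_i)$ is constant. Inside each set, add $d_i-k_i$ perfect matchings in turn. At each stage, every member is nonadjacent to at least half of the set. A graph on $N\ge3$ vertices with minimum degree at least $N/2$ is Hamiltonian (Dirac, 1952), so the next matching exists.

For (a), the iteration keeps $d$ constant on blocks, so the blocks form such a splitting. The resulting utilities are constant on blocks.

For (b), there are finitely many possible triples $(p_i,k_i,d_i)$. Let the *signature* of an instance record which triples occur and the parity of each count. Fix one representative instance for each signature that occurs. Given an instance, add a fixed odd number, at least $n_0$, of disjoint copies of its representative. The iteration runs separately on each copy, so every nonzero count becomes even and at least $n_0$. ∎

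### B.3 Deferred proofs for Section 4

*Proof of Proposition 4.1.* For (a), we have $|(Lx^*)_i|\le M\kappa_i$. Both $F_i(x^*)$ and $q_i$ are at most $1$, so they differ by at most $M\kappa_i$. The claim follows from the definition of $u_i^*$.

For (b), we may assume $r\ge1$. Let $x,x'$ be the two solutions and let $z_j=|x_j-x_j'|$. Take $j$ within distance $r$ of $i$, and suppose $x_j>x_j'$. Then $x_j'F_j(x')=1\ge x_jF_j(x)$, so
$$\log(x_j/x_j')+\kappa_jz_j\le\gamma\sum_{l\in Q_j}z_l .$$
This forces $\kappa_j>0$. Since $\log(x_j/x_j')\ge z_j/x_j\ge\kappa_jz_j/C$, we obtain $z_j\le\frac C{C+1}\max_{l\in Q_j}z_l$. The case $x_j<x_j'$ is symmetric.

Iterating gives $z_j\le M(C/(C+1))^r$ on $\{i\}\cup Q_i$. The estimate of Lemma B.1 at $i$ involves only these individuals, on whom the instances agree. It gives the claim. ∎

*Proof of Theorem 4.2.* We use the notation of Section 5. Write $x=x^*$ for the solution under $Q$, and let $T_Q=\sum_{j\in B}\tau_j$. We first find $S\in[0,S_{\max}]$ such that
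$$u_A(T(S))\ge\frac1{|A|}\sum_{i\in A}u_i^*(Q)\qquad\text{for }A=G,B.\tag{13}$$

*Step 1: the direction of flow.* The functions $X_G\ge X_B$ are nondecreasing. At a largest coordinate of $x$ we have $\tau_i\le0$, so $\max x\le X_G(0)$. A green $i$ with $\tau_i>0$ would have $x_i\ge X_G(0)$. It would then be a largest coordinate, which is a contradiction. Thus $\tau_i\le0$ on $G$, and $T_Q\ge0$.

*Step 2: small transfers.* If $T_Q\le T_{\max}$, choose $S$ with $T(S)=T_Q$. Then (13) follows from (3) and the convexity of $\Lambda_G$ and $\Lambda_B$.

From now on assume $T_Q>T_{\max}$, and take $S=S_{\max}$. Since $\Lambda_G$ is convex and decreasing, (13) holds for $G$. To prove it for $B$, put
$$\bar\tau_G=-\frac{T_{\max}}{|G|},\quad\bar\tau_B=\frac{T_{\max}}{|B|},\quad\alpha=X_G(\bar\tau_G),\quad\beta=X_B(\bar\tau_B),\quad\Delta=\alpha-\beta .$$
Then $T_{\max}=S_{\max}\Delta$. We have $\Delta>0$, since otherwise $T_{\max}=0$ and $X_G(0)=X_B(0)$. In that case a constant vector would solve (1), giving $T_Q=0$.

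*Step 3: a test function.* Define the increasing functions
$$\psi_G(\xi)=\alpha\log(\xi/\alpha),\qquad\psi_B(\xi)=\Delta+\beta\log(\xi/\beta).$$
The function $1/(e^a-e^{a'})=\sum_{m\ge0}e^{-a+m(a'-a)}$ is convex on $\{a>a'\}$. Its tangent plane at $(\log\alpha,\log\beta)$ gives
$$\psi_B(\xi')-\psi_G(\xi)\le\frac{\Delta^2}{\xi-\xi'}\qquad(\xi>\xi'>0).\tag{14}$$
Set $\pi_j=\psi_B(x_j)$ for $j\in B$, and $\pi_i=\min\{\psi_G(x_i),\psi_B(x_i)\}$ for $i\in G$. Summation by parts gives
$$\sum_i\tau_i\pi_i=\gamma\sum_{ij\in Q}(x_i-x_j)(\pi_j-\pi_i).$$
We bound each summand on the right.

- For a link within a group, it is at most $0$ by monotonicity.
- For $i\in G$ and $j\in B$ with $x_i\le x_j$, it is at most $0$, because $\pi_i\le\psi_B(x_i)\le\pi_j$.
- For $i\in G$ and $j\in B$ with $x_i>x_j$, it is at most $\Delta^2$. This follows from (14) if $\pi_i=\psi_G(x_i)$, and from monotonicity otherwise.

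There are at most $S_{\max}/\gamma$ cross-group links, so
$$\sum_i\tau_i\pi_i\le S_{\max}\Delta^2=\Delta\,T_{\max}.\tag{15}$$

*Step 4: the green terms have nonnegative sum.* For $i\in G$,
$$\tau_i\pi_i\ge\tau_i\psi_G(x_i)\ge\bar\tau_G\,\psi_G(x_i).$$
The first inequality uses Step 1. The second holds because $\psi_G\circ X_G$ is nondecreasing and vanishes at $\bar\tau_G$. This function is also concave, so
$$\sum_{i\in G}\psi_G(x_i)\le|G|\,\psi_G\bigl(X_G(-T_Q/|G|)\bigr)\le0 .$$
As $\bar\tau_G\le0$, we conclude that $\sum_{i\in G}\tau_i\pi_i\ge0$.

*Step 5: the blue terms.* For $j\in B$, monotonicity of $X_B$ gives $\tau_j\log(x_j/\beta)\ge\bar\tau_B\log(x_j/\beta)$. Substituting this and Step 4 into (15), and dividing by $\Delta$, yields
$$T_Q+c\sum_{j\in B}\log(x_j/\beta)\le T_{\max},\qquad c:=\frac{\beta S_{\max}}{|B|}\le\beta\kappa\le\mu_B .$$
Equivalently, the strictly increasing function $\zeta(\tau)=\tau+c\log X_B(\tau)$ satisfies
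$$\frac1{|B|}\sum_{j\in B}\zeta(\tau_j)\le\zeta(\bar\tau_B).$$

Both $\zeta$ and $\Lambda_B$ have a single kink, at the point where $\mu_Bq_Be^{-\tau}=\kappa$. The derivative of $\Lambda_B$ with respect to $\zeta$ is
$$-\frac{1+\mu_B}{1+c}\,q_Be^{-\tau}\ \text{ before the kink},\qquad-q_Be^{-\tau}\ \text{ after it}.$$
It is negative, and it is increasing across the kink because $c\le\mu_B$. So $\Lambda_B\circ\zeta^{-1}$ is convex and decreasing. Jensen's inequality gives $|B|^{-1}\sum_{j\in B}\Lambda_B(\tau_j)\ge\Lambda_B(\bar\tau_B)$, which is (13) for $B$.

*Step 6: rounding.* Write $|B|/|G|=n_B/n_G$ in lowest terms. For each integer $m$ with $0\le m\le k/\max\{n_B,n_G\}$, there is a uniform policy with cross-group degree $mn_G$ on $B$ and $mn_B$ on $G$. It consists of a biregular bipartite graph and a regular graph inside each group. These exist because the groups are even and larger than $k$.

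So some uniform $Q'$ has parameter $S'$ with $0\le S-S'\le\gamma n_G|B|$. Then
$$0\le T(S)-T(S')\le(S-S')\Delta(0)\le M\gamma n_G|B|.$$
For $T\le T_{\max}$ we have $T/|G|\le\kappa X_G(0)\le\mu_G$, and $\Lambda_A$ is $(1+C)$-Lipschitz on $[-\mu_A,\infty)$. Hence rounding changes each predicted utility by $O(\gamma)$. Applying (2) to $Q$ and $Q'$ completes the proof. ∎

### B.4 Deferred proofs for Section 5

*Proof of Theorem 5.1.* The upper bound in (a) follows from (13) and (2). For the lower bound, choose $S$ with $T(S)=T^*$, round it as in Step 6, and apply (2).

For (b), let $\chi_A(T)$ be $1$ if $1-u_A(T)>\kappa/\mu_A$, and $0$ otherwise. Away from its kink, $\Lambda_A$ satisfies $-\Lambda_A'=\Lambda_A+\kappa\chi_A$. Hence, except at two points at most,
$$W'(T)=u_G(T)-u_B(T)+\kappa\bigl(\chi_B(T)-\chi_G(T)\bigr).$$
Dominance gives $u_G(0)\ge u_B(0)$, because both $e^{-\mu}$ and $(1+\mu)e^{-\mu}$ decrease in $\mu$.

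Suppose $u_G(T^*)<u_B(T^*)$. Then $T^*>0$, and the same inequality holds just to the left of $T^*$. There $\chi_B\le\chi_G$, since $\mu_B\le\mu_G$. So $W'<0$ just to the left of $T^*$, which contradicts optimality.

Similarly, if $T^*<T_{\max}$ and the gap at $T^*$ exceeds $\kappa$, then $W'>0$ just to the right of $T^*$. This again contradicts optimality. ∎

*Proof of Proposition 5.2.* Here $\kappa=0.1$. Members of $B\cup R$ are not free, so they have potential $0.1$ under every policy. Green potentials lie in $[1,1/q_G]$, below their obstacle of $5$. Put
$$a=\tfrac32q_G=\tfrac34e^{-1/2},\qquad c(t)=0.2\,e^{1/2-t}-0.01.$$
We measure a policy by its *loss* $N^{-1}\sum_i(1-u_i^*)+20\kappa$.

*Step 1: uniform policies.* Let $\tau_B,\tau_R$ be the net inflows per person, and let $t=(\tau_B+\tau_R)/20$. If a fraction $\rho_A$ of the recommendations of $A\in\{B,R\}$ go to $G$, then $\tau_A=\rho_Ac(t)$. So the loss of a uniform policy is at least the minimum of
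$$20ae^t+q_Be^{-\tau_B}+q_Re^{-\tau_R}\qquad\text{subject to }0\le\tau_B,\tau_R\le c(t).\tag{16}$$
On this compact region $t\le0.032$, and
$$0.3<c(t)<0.32,\quad|c'(t)|<\tfrac13,\quad0.454<ae^t<0.470,\quad0.71<q_Re^{-\tau_R}<1 .$$
Also $0.495<q_B<0.496$. The partial derivative of (16) in $\tau_A$ is $ae^t-q_Ae^{-\tau_A}$. Any minimizer therefore has the following properties.

- $\tau_B\le0.1$. Otherwise $q_Be^{-\tau_B}<0.449$, and lowering $\tau_B$ is feasible and reduces the loss.
- $\tau_R=c(t)$. Otherwise, since the upper constraint on $\tau_B$ is slack, raising $\tau_R$ is feasible and reduces the loss.
- $\tau_B>0$. Otherwise raise $\tau_B$ at rate $1$ and lower $\tau_R$ at rate $1/60$. This is feasible, and the loss changes at rate at most $0.470-0.495+1/60<0$.

*Step 2: split policies.* Divide $G$ into blocks $G_B,G_R$ of sizes $m_BN,m_RN$, where $m_B+m_R=20$. Send a fraction $\rho_A\le\min\{1,m_A\}$ of the recommendations of $A$ to $G_A$, and keep all other recommendations inside blocks. Then (1) is solved by a block-constant vector with $\tau_A=\rho_A\,c(\tau_A/m_A)$, and the loss is
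$$\sum_{A\in\{B,R\}}\bigl(m_A\,a\,e^{\tau_A/m_A}+q_Ae^{-\tau_A}\bigr).\tag{17}$$
Start from a minimizer of (16), and set $m_A=\tau_A/t$ and $\rho_A=\tau_A/c(t)$. Then (17) equals the minimum of (16). Moreover $\rho_R=1$, $\rho_B<1$ and $\rho_A/m_A=t/c(t)<1$.

Now increase $m_R$ and decrease $m_B$ at unit rate. Keep $\rho_R=1$, and adjust $\rho_B$ to hold $\tau_B$ fixed. The partial derivatives of (17) in $m_B$ and $m_R$ both equal $ae^t(1-t)$, so their contributions cancel. The equation $\tau_R=c(\tau_R/m_R)$ gives $d\tau_R/dm_R>0$. The loss therefore changes at rate
$$\bigl(ae^t-q_Re^{-\tau_R}\bigr)\frac{d\tau_R}{dm_R}<0 .$$
By continuity, some split policy with rational parameters has loss strictly below the minimum of (16).

*Step 3: equilibria.* Choose $m_0$ so that, when $m_0$ divides $k$ and $N$, all block sizes are even and all degrees between blocks are integers. For large $N/k$ the split graph exists, and it has an equilibrium by Proposition 3.3(a). The gap in loss does not depend on $k$ or $N$. By (2), a fixed part of it persists in all equilibria once $k$ and $N/k$ are large. ∎
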